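# THE TRADEOFF BETWEEN LABELED AND UNLABELED EXAMPLES FOR TWO GAUSSIAN CLASSES WITH UNKNOWN MEANS AND PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner receives $m$ labeled and $n$ unlabeled examples from two $N$-variate Gaussian classes with unit covariance, unknown means and unknown prior probabilities. We determine, up to constant factors, which pairs $(m,n)$ permit an error within a factor $1+\epsilon$ of the Bayes error with confidence $1-\delta$. The constants are uniform in $N$, $\delta$, small $\epsilon$, the priors and the distance $\Delta$ between the means, provided the Bayes rule recognizes each class with probability bounded away from zero. The answer consists of three inequalities, and one algorithm attains it without knowing $\Delta$ or the priors. For small $\Delta$, a labeled example is worth $\Delta^{-2}$ unlabeled ones in finding the direction of the decision border and $\Delta^{-6}$ in finding its position. As a result, a mixed sample can beat both supervised learning and clustering followed by labeling by a factor of order $N$.

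## 1 INTRODUCTION

A pattern belongs to class $i\in\{1,2\}$ with probability $p_i$, and its feature vector is then drawn from the Gaussian density $f_i$ on $\mathbb R^N$ with mean $\mu_i$ and unit covariance. A learner sees $m$ independent patterns with their labels and $n$ more without. We call a decision rule *good* if

$$P_{\rm error}\le(1+\epsilon)P_{\rm Bayes},$$

and say that the learner *succeeds* if it returns a good rule with probability at least $1-\delta$. For which $(m,n)$ is success possible? Throughout, $\Delta=|\mu_1-\mu_2|>0$, $p=\min(p_1,p_2)$ and $q=1-p$.

Castelli and Cover [2] showed that the excess error decays exponentially in $m$ when $n=\infty$. Ratsaby and Venkatesh [1] treated finite samples. For equiprobable classes with means in a compact set, their main theorem gives success with

$$m=O(\log\delta^{-1}),\qquad n=O\Big(\frac{N^2}{\epsilon^3\delta}\big(N\log\epsilon^{-1}+\log\delta^{-1}\big)\Big).$$

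For unknown priors they report an exchange rate between the two kinds of examples that contains the factor $p^{-11}$. The asymptotic efficiency of unlabeled data at a fixed parameter had been studied earlier by O'Neill [3].

Much of the later work assumes equal priors. Li et al. [4] found minimax rates for purely labeled and purely unlabeled samples. Lelarge and Miolane [5] computed a high-dimensional limit of the mixed-sample risk, and Wang et al. [6] analyzed a semi-supervised EM algorithm. The closest result is that of Ţifrea, Yüce, Sanyal and Yang [7]. For equal priors, means $\pm\mu$ and bounded $\Delta$, they obtain the minimax expected excess error $\min\{\Delta,\,N/(\Delta m+\Delta^3n)\}$. Their algorithm is told $\Delta$, and their side conditions include $n\gtrsim N\Delta^{-6}\log(Nn)$ and $m\gtrsim\Delta^{-2}\log n$. They conclude that, in their model, no learner improves on the rates of both supervised learning and clustering followed by labeling. In particular, the order $N/\epsilon$ for equal priors and fixed $\Delta$ and $\delta$ is already known.

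Unequal priors have been studied for parameter estimation from unlabeled data. Weinberger and Bresler [8] treat means $\pm\mu$ with either $\mu$ or the prior known. Rates for general finite mixtures appear in [9, 10, 11], and rates for well-separated ones, up to logarithms, in [12].

We solve the mixed-sample problem with both means and the prior unknown. There is no compactness assumption, no side condition on $m$ or $n$, and no logarithmic gap. To state the results, put

$$a=\frac\Delta2-\frac1\Delta\log\frac qp,\qquad A=1+|a|,\qquad s=\min(\Delta,1),\qquad \eta=\frac{\epsilon\Delta}{A},\qquad\lambda=\log\frac1\delta .$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The Bayes rule recognizes the rarer class with probability $\Phi(a)$. Fix any $K\ge1$. **All constants, including those implied by $\lesssim$ and $\asymp$, depend only on $K$.** We assume

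$$N\ge2,\qquad\delta\le1/8,\qquad a\ge-K,\qquad \eta\le c_0s^2, \tag{1}$$

where $c_0$ is a small positive constant.

If $a<-K$, always announcing the commoner class is within a factor $1/\Phi(K)$ of optimal, which is less than $1.002$ for $K=3$. The last condition in (1) says how small $\epsilon$ must be. For $\Delta\le1$ it reads $\epsilon\lesssim\Delta$, and in that range every rule has error $(1+O(\Delta))P_{\rm Bayes}$. For $\Delta\ge1$ and $p\ge e^{-\Delta^2/4}$ it admits all $\epsilon\le c_0/4$.

Let $\mathcal M(p,\Delta)$ be the family of all mixtures whose parameters satisfy $p'/p\in[\frac12,2]$, $\Delta'/\Delta\in[\frac12,2]$ and $|a'-a|\le1$. Either class may be the rarer one. Our lower bounds hold even for learners that are told this family and may return arbitrary rules.

## 2 PURELY LABELED SAMPLE

The case $n=0$ serves as a benchmark.

**Theorem 1** *Under (1), the least number of labeled examples with which some learner succeeds throughout $\mathcal M(p,\Delta)$, using no unlabeled examples, is*

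$$m\asymp\frac{N+A^2\lambda}{p\eta}.$$

The two terms pay for the direction and the position of the border, a division familiar from Efron's asymptotic analysis [13]. Theorem 1 is the case $n=0$ of Theorem 2 below, since $A^2/(p\eta)\ge\Delta^{-2}$.

## 3 MIXED SAMPLE

Our algorithm finds a direction, fits a mixture along it, and then names the two sides of the border. Projection followed by a one-dimensional moment fit is the approach of [9, 10]. Switching between labeled and unlabeled estimates comes from [7]. Here there are two different switches, and the data set both.

A rare class needs a separate routine, which is a localized form of minimum distance estimation [14]. Write $\Gamma_\mu$ for the unit-covariance Gaussian law with mean $\mu$. For a signed measure $Q$ and a set $H$, let

$$\|Q\|=\sup_G|Q(G)|,\qquad\|Q\|_H=\sup_G|Q(G\cap H)|,$$

where $G$ ranges over the closed half-spaces and the whole space. The constant $\tau>0$ below is fixed in Section 4.2.

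**Procedure R** The input is $2\nu$ points of $\mathbb R^k$; an odd point is discarded. Let $P_\nu$ and $P'_\nu$ be the empirical laws of the two halves.

1. Find $\tilde\mu$ with $\|P_\nu-\Gamma_{\tilde\mu}\|\le2\tau$.
2. Put $\rho_j=\sqrt{2\log(2e\nu/j)}$. Find the largest integer $j\in[1000(k+\lambda),\nu]$ such that some half-space $H=\{x:\langle w,x-\tilde\mu\rangle\ge\rho_j+2\}$, with $|w|=1$, contains at least $j$ points of the first half. Fix such an $H$.
3. Among the mixtures $F=\hat p\,\Gamma_{\hat\mu_1}+(1-\hat p)\Gamma_{\hat\mu_2}$ with $0<\hat p\le\frac12$ and $|\hat\mu_2-\tilde\mu|\le\frac14$, return one that minimizes
$$\|F-P'_\nu\|+\sqrt{\nu/j}\,\|F-P'_\nu\|_H$$
to within $\nu^{-1/2}$.

If step 1 or step 2 has no solution, the procedure *abstains*.

**Algorithm S** Form two blocks, each with $m_0=\lfloor m/4\rfloor$ labeled and $n_0=\lfloor n/2\rfloor$ unlabeled examples. The remaining labeled examples form a third block. For the block in use, let $W$ be the sample covariance of its unlabeled points minus the identity. Put $\hat s^2=\min(1,\|W\|_{\rm op})$, with $\hat s=0$ if $n_0=0$.

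*Step 1 (direction).* Run Procedure R on all feature vectors of the first block, and let $v$ be a unit vector along $\hat\mu_1-\hat\mu_2$. If it abstains and $m_0\ge\hat s^2n_0$, take $v$ along the difference of the labeled class averages. If it abstains and $m_0<\hat s^2n_0$, take the top eigenvector of $W$.

*Step 2 (position).* Project the second block onto $v$ and fit a mixture by Procedure R. If it abstains and $m_0\ge\hat s^6n_0$, use the labeled class frequencies and averages.

If it abstains and $m_0<\hat s^6n_0$, divide the unlabeled points into $\lceil\lambda\rceil$ equal groups, discarding any remainder. In each group compute the mean $\bar x$, the variance $1+V$ and the third central moment $U$. Form the two-point law with mean $\bar x$ whose atoms are $\bar x$ plus the roots of $t^2-(U/V)t-V$. The fit consists of the medians, over the groups, of the upper atom, the lower atom and the weight of the upper atom.

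In every case, let $\hat t$ be the point where the two weighted fitted densities cross, and let $\hat o$ be the midpoint of the fitted means.

*Step 3 (names).* Sum $\pm(\langle v,x\rangle-\hat o)$ over the third block, with the plus sign for label 1. If the sum is positive, give label 1 to $\{\langle v,x\rangle>\hat t\}$ and label 2 to its complement. Otherwise do the reverse.

Any undefined quantity is set arbitrarily. Apart from the data, the algorithm uses only $\delta$ and $K$. Our main result follows.

**Theorem 2** *There are positive constants $c_0,c_1,c_2$ with the following property. Assume (1) and consider the inequalities*

$$m\ \ge\ c_*\frac{\lambda}{\Delta^2}, \tag{2}$$

$$m+s^2n\ \ge\ c_*\frac{N+\lambda}{p\eta}, \tag{3}$$

$$m+s^6n\ \ge\ c_*\frac{A^2\lambda}{p\eta}. \tag{4}$$

*(a) If all three hold with $c_*=c_2$, Algorithm S succeeds throughout $\mathcal M(p,\Delta)$.*

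*(b) If any learner succeeds throughout $\mathcal M(p,\Delta)$, all three hold with $c_*=c_1$.*

When the priors are known to be equal, as in the main theorem of [1], the sixth power disappears.

**Theorem 3** *Assume (1) with $p=\frac12$, and restrict $\mathcal M(\frac12,\Delta)$ to its equiprobable members. Then the conditions*

$$m\ge c_*\frac\lambda{\Delta^2},\qquad m+s^2n\ge c_*\frac{N+(1+\Delta^2)\lambda}{s\epsilon}$$

*are necessary for success with one constant $c_*>0$. With another constant they are sufficient, for a polynomial-time algorithm that is not told $\Delta$.*

When the prior is unknown, the negative conclusion of [7] no longer holds.

**Corollary 4** *Let $N$ be large, $p=\frac12$, $\Delta=N^{-1/2}$, $\delta=\frac18$ and $\eta=c_0\Delta^2$. On $\mathcal M(p,\Delta)$, Algorithm S succeeds with $m=O(N)$ and $n=O(N^3)$. A purely supervised learner needs $m\gtrsim N^2$. A learner that builds two regions from the unlabeled sample, and uses the labeled sample only to name them, needs $n\gtrsim N^4$ however large $m$ is.*

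## 4 PROOFS

Sections 4.1–4.4 prove sufficiency and Section 4.5 proves necessity. In the analysis we take class 1 to be the rarer class and write $u=(\mu_1-\mu_2)/\Delta$. In dimension $k$ we put $D=k+\lambda$. The lemmas hold for every value of $K$.

"With high confidence" means outside a bounded number of events, each of probability at most $\delta/100$. Fewer than 100 such events are used in all. Besides Bernstein's inequality for binomial counts, we use these standard facts [15].

- The empirical law of $\nu$ independent points with law $P$ satisfies $\|P_\nu-P\|\lesssim\sqrt{D/\nu}$ with high confidence (the VC bound).
- A standard Gaussian vector $z\in\mathbb R^k$ satisfies $|z|\le\sqrt k+\sqrt{2t}$ with probability at least $1-e^{-t}$.
- The sample covariance of $\nu\ge D$ such vectors is within $O(\sqrt{D/\nu})$ of the identity in operator norm, with high confidence.
- If $W$ is symmetric and $\beta>0$, the sine of the angle between $u$ and the top eigenvector of $W$ is at most $2\|W-\beta uu^T\|_{\rm op}/\beta$ (Davis–Kahan).

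### 4.1 The Excess Error

Put $L=\log(q/p)$ and $b=\Delta-a=\Delta/2+L/\Delta$. Then $b^2=a^2+2L$ and $|a|\le b\le\Delta+K$. The Bayes border is $\langle u,x-\mu_2\rangle=b$, and the Bayes error is

$$R=R(p,\Delta)=p\bar\Phi(a)+q\bar\Phi(b).$$

Let $\kappa=p\phi(a)=q\phi(b)$. The ratio $\bar\Phi(x)/\phi(x)$ is decreasing, and is of order $1/(1+|x|)$ for $x\ge-K$. Hence

$$R\asymp\kappa/A,\qquad \epsilon R\asymp\kappa\eta/\Delta. \tag{5}$$

Also, (1) gives $\epsilon\le c_0(K+2)s$, so we may assume $\epsilon\le1$.

Write $x=\mu_2+(b+t)u+y$ with $y\perp u$, and let $\phi_{N-1}$ be the standard Gaussian density on $u^\perp$. Then

$$pf_1(x)-qf_2(x)=\kappa\,\phi_{N-1}(y)\,e^{-t^2/2-bt}(e^{\Delta t}-1),$$

and therefore

$$|pf_1(x)-qf_2(x)|\asymp\kappa\Delta|t|\,\phi_{N-1}(y)\qquad\text{for }|t|\le\frac1{1+\Delta}. \tag{6}$$

The excess error of any rule is the integral of $|pf_1-qf_2|$ over the set where it disagrees with the Bayes rule.

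Call a fitted mixture *$r$-accurate* if, with its components suitably numbered,

$$|\hat\mu_1-\mu_1|\le r,\qquad|\hat\mu_2-\mu_2|\le\sqrt p\,r,\qquad|\hat p/p-1|\le r .$$

**Lemma 1** *Suppose $a\ge-K$, $\eta\le s^2$ and $\epsilon\le1$. The following hold for a small constant $c$.*

*(a) Let $v$ make an angle $\psi$ with $u$, where $\sin^2\psi\le c\eta/\Delta^2$. The mixture projected onto $v$ has $\Delta'\ge\Delta/2$, $|a'-a|\le1$ and Bayes error at most $(1+\epsilon/3)R$.*

*(b) On the line, a threshold within $c\sqrt\eta/\Delta$ of the Bayes threshold $t^*$, with its sides correctly named, has error at most $(1+\epsilon/3)R$.*

*(c) On the line, an $r$-accurate fit with $r\le s/4$ has $|\hat t-t^*|\lesssim Ar/\Delta$.*

*Proof.* (a) We have $\Delta-\Delta'\le\Delta\sin^2\psi\le c\eta/\Delta\le\Delta/2$. On $[\Delta',\Delta]$ the derivative of $a$ with respect to the separation is at most $4b/\Delta\lesssim1/s$. So $a$ changes by $O(c\eta/(s\Delta))=O(c)$. Since $a+b=\Delta$, we have $\partial R/\partial\Delta=-\kappa$. By (5), $\log R$ increases by $O(Ac\eta/\Delta)=O(c\epsilon)$.

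(b) The displacement is at most $cs/\Delta\le1/(1+\Delta)$. By (6) and (5), the excess error is $O(c^2\kappa\eta/\Delta)=O(c^2\epsilon R)$.

(c) The logarithm of the ratio of the two weighted fitted densities is affine, with slope at least $\Delta/2$ in modulus. Its true counterpart vanishes at $t^*$. So its modulus at $t^*$ is at most $4r+|a|r+b\sqrt p\,r+r^2$. This is $O(Ar)$, because $pb^2\le a^2+2pL\le a^2+1$. ∎

### 4.2 A Rare Class

We first show that a Gaussian and its weight can be recovered from any set on which it has substantial mass.

**Lemma 2** *For each $\gamma>0$ there is $c(\gamma)>0$, independent of the dimension, such that if $\Gamma_\mu(H)\ge\gamma$ and $w>0$, then*

$$\|\Gamma_\mu-w\Gamma_{\mu+h}\|_H\ge c(\gamma)\min\{1,\ |w-1|+|h|\}.$$

*Proof.* The density of $w\Gamma_{\mu+h}$ with respect to $\Gamma_\mu$ is $e^Y$, where $Y=\beta+\langle h,x-\mu\rangle$ and $\beta=\log w-|h|^2/2$. The sets $\{Y\ge0\}$ and $\{Y\le0\}$ are half-spaces or trivial. So the left side is at least

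$$\tfrac12\int_H|e^Y-1|\,d\Gamma_\mu\ge\tfrac14\int_H\min(1,|Y|)\,d\Gamma_\mu .$$

Let $S=|\beta|+|h|$, which we may assume positive. For a small $c$ depending only on $\gamma$, we have $\Gamma_\mu(|Y|\le cS)\le\gamma/2$. If $|h|\ge\sqrt c\,S$, this follows from the bound $1/|h|$ on the density of $Y$. Otherwise $|\beta|\ge(1-\sqrt c)S$, and it follows from Chebyshev's inequality.

The last integral is thus at least $(\gamma/2)\min(1,cS)$. Finally, if $S\le1$ then $|\log w|\le S$, so $|w-1|+|h|\le3S$. ∎

**Lemma 3** *There are positive constants $\tau,p_0,C$ such that the following holds with high confidence whenever $a\ge-K$ and $p\nu\ge CD$. Any fit returned by Procedure R is $r$-accurate with $r\lesssim\sqrt{D/(p\nu)}$. If $p\le p_0$, the procedure does not abstain.*

*Proof.* Let $P$ be the mixture law and $\gamma=\bar\Phi(K+4)$. Let $p_*<\frac12$ be a small constant, whose choice below depends only on $\gamma$.

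*Choice of $\tau$.* There is $\tau>0$ such that, if a unit-variance mixture on the line is within $3\tau$ of $\Gamma_0$ in $\|\cdot\|$, then each component of weight at least $p_*$ has its mean in $[-\frac14,\frac14]$. Otherwise a sequence of counterexamples would converge weakly to $\Gamma_0$. Dividing their characteristic functions by $e^{-t^2/2}$ shows that their mixing laws would converge to the point mass at $0$, a contradiction. By projection, the same $\tau$ works in every dimension. Put $p_0=\min(\tau,p_*/2)$.

*The first half.* Write each point as its class mean plus a standard Gaussian noise vector. With high confidence the following hold.

(i) $\|P_\nu-P\|\le\tau$.

(ii) The number of class 1 points lies in $[p\nu/2,2p\nu]$, and their empirical law is within $\gamma/64$ of $\Gamma_{\mu_1}$.

(iii) For every $i\ge500D$, the average of any $i$ noise vectors has norm at most $\sqrt{2\log(e\nu/i)}+\frac12$.

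For (iii), apply the Gaussian norm bound with $t=i\log(e\nu/i)+i/50$ to each of the at most $(e\nu/i)^i$ subsets. The total failure probability is at most $\sum_{i\ge500D}e^{-i/50}\le\delta/100$.

If $p\le p_0$, then $\tilde\mu=\mu_2$ solves step 1, by (i). Suppose from now on that step 1 has produced some $\tilde\mu$. Then $\|P-\Gamma_{\tilde\mu}\|\le3\tau$. Hence $|\mu_2-\tilde\mu|\le\frac14$, and also $|\mu_1-\tilde\mu|\le\frac14$ if $p\ge p_*$.

A half-space of the form used in step 2 contains fewer than $j/2$ points whose class mean is within $\frac14$ of $\tilde\mu$. Otherwise $\lceil j/2\rceil$ noise vectors would have an average of norm at least $\rho_j+\frac74$, contrary to (iii). In particular, the procedure abstains if $p\ge p_*$.

Now let $p<p_*$ and $j_0=\lceil\gamma p\nu/8\rceil$, which exceeds $1000D$ for large $C$. For small $p_*$,

$$\rho_{j_0}\le\sqrt{2\log(16e/(\gamma p))}\le\sqrt{2L}+1\le b+1 .$$

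The half-space with $w=u$ and $j=j_0$ therefore has $\Gamma_{\mu_1}$-mass at least $\bar\Phi(\frac{13}4-a)\ge\gamma$. By (ii) it contains at least $\gamma p\nu/4\ge j_0$ points. So step 2 finds some $j\ge j_0$. The selected $H$ contains more than $j/2$ points of class 1, and (ii) gives

$$\gamma p\nu/8\le j\le4p\nu,\qquad\Gamma_{\mu_1}(H)\ge\gamma/64. \tag{7}$$

Put $\zeta=e^{-\rho_j}$. By (7), $\zeta$ can be made as small as we wish by the choice of $p_*$. For $\mu,\mu'$ within $\frac14$ of $\tilde\mu$,

$$\Gamma_\mu(H)\le p\zeta,\qquad\|\Gamma_\mu-\Gamma_{\mu'}\|_H\le p\zeta\,|\mu-\mu'|. \tag{8}$$

To see this, note that $H\subset\{\langle w,x-\mu\rangle\ge t\}$ with $t=\rho_j+1$. So both $\Gamma_\mu(G\cap H)$ and its derivative in $\mu$ along any unit vector are bounded in modulus by $\phi(t)+\bar\Phi(t)\le e^{-t^2/2}\le p\zeta$.

*The second half.* Condition on the first half and put $r_0=\sqrt{D/(p\nu)}$. By (7) and (8), $P(H)\asymp p$. With high confidence, the number of points in $H$ is $\nu P(H)+O(\sqrt{p\nu\lambda})$. Given that number, these points are independent with law $P(\cdot\mid H)$. Applying the VC bound to $P$ and to $P(\cdot\mid H)$ yields

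$$\|P'_\nu-P\|\lesssim\sqrt p\,r_0,\qquad\|P'_\nu-P\|_H\lesssim p\,r_0 .$$

Since $P$ is a candidate in step 3 and $j\asymp p\nu$, the same bounds hold for $F-P$.

Let $e_1=|\hat\mu_1-\mu_1|+|\hat p/p-1|$ and $e_2=|\hat\mu_2-\mu_2|\le\frac12$. The bound on $\|F-P\|_H$, together with Lemma 2 and (8), gives

$$c(\gamma/64)\min(1,e_1)\le O(r_0)+\zeta\,(|\hat p-p|+e_2). \tag{9}$$

For small $p_*$ and large $C$ this forces $e_1<1$. Next, $\|\Gamma_\mu-\Gamma_{\mu'}\|\asymp\min(1,|\mu-\mu'|)$, so the triangle inequality gives

$$e_2\lesssim\|F-P\|+|\hat p-p|+p|\hat\mu_1-\mu_1|\lesssim\sqrt p\,r_0+pe_1 .$$

Insert this and $|\hat p-p|\le pe_1$ into (9). For small $\zeta$ the terms in $e_1$ on the right are absorbed by the left side. Thus $e_1\lesssim r_0$, and then $e_2\lesssim\sqrt p\,r_0$. ∎

In Algorithm S we use the $\tau$ that this lemma provides for $K+2$ in place of $K$.

### 4.3 Two Common Classes

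**Lemma 4** *Let $p>p_0$, and consider the estimates that Algorithm S prescribes when Procedure R abstains. Put $(k,\ell)=(N,2)$ in Step 1. Put $(k,\ell)=(1,6)$ in Step 2, where the parameters are those of the projected mixture. Suppose that $T=m_0+s^\ell n_0\ge CD/s^2$ for a large constant $C$. Then, with high confidence:*

*(a) in Step 1, the angle $\psi$ between $v$ and $u$ satisfies $\sin^2\psi\lesssim D/(\Delta^2T)$;*

*(b) in Step 2, the fit is $r$-accurate with $r\lesssim\sqrt{D/T}$.*

*Proof.* Condition on the hidden labels of the unlabeled points, and let $\bar p,\bar q$ be their class frequencies. Then

$$W=\bar p\bar q\Delta^2uu^T+\Delta(ug^T+gu^T)+(\Sigma_z-I),$$

where $g$ is a centered Gaussian vector with covariance $\bar p\bar qI/n_0$ and $\Sigma_z$ is the sample covariance of the noise. Let $C'$ be a large constant. If $n_0\ge C'D$, then with high confidence $\bar p\bar q\asymp1$ and

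$$\|W-\bar p\bar q\Delta^2uu^T\|_{\rm op}\lesssim(1+\Delta)\sqrt{D/n_0}. \tag{10}$$

*The switch.* We claim that $m_0\gtrsim T$ if the labeled estimate is selected, and that $s^\ell n_0\gtrsim T$ otherwise.

If $s^4n_0\ge C'D$, then (10) gives $\hat s\asymp s$, and the claim follows.

If $s^4n_0<C'D$, then $s^\ell n_0\le C'D/s^2$. Moreover $\hat s^\ell n_0\le\hat s^2n_0\lesssim D/s^2$. This is immediate when $n_0<C'D$. When $n_0\ge C'D$ we must have $s<1$, and (10) gives $\hat s^2n_0\lesssim s^2n_0+\sqrt{Dn_0}\lesssim D/s^2$. For large $C$ it follows that $m_0\ge T/2\ge\hat s^\ell n_0$. So the labeled estimate is selected, and the claim holds.

*Labeled estimates.* With high confidence, the class averages and frequencies have errors $O(\sqrt{D/m_0})$. Since $p>p_0$, both conclusions follow.

*Unlabeled direction.* By (10), the Davis–Kahan bound and $(1+\Delta)/\Delta\le2/s$, we have $\sin^2\psi\lesssim D/(\Delta^2s^2n_0)$. This gives (a).

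*Unlabeled position.* Orient the line so that $\mu_1>\mu_2$. Consider one group, of size $n_1\asymp n_0/\lambda$, and let $\bar p,\bar q$ now denote its class frequencies. Its centered points are $h_i+z_i'$, where $h_i\in\{\bar q\Delta,-\bar p\Delta\}$ has average zero and $z_i'=z_i-\bar z$ is the centered noise. Writing ${\rm av}$ for the group average,

$$V-\bar p\bar q\Delta^2=2\,{\rm av}(hz')+{\rm av}(z'^2-1),$$

$$U-\bar p\bar q(\bar q-\bar p)\Delta^3=3\,{\rm av}(h^2z')+3\,{\rm av}\big(h(z'^2-1)\big)+{\rm av}(z'^3).$$

The right sides have root mean squares $O((1+\Delta)/\sqrt{n_1})$ and $O((1+\Delta)^2/\sqrt{n_1})$. By Chebyshev's inequality, with probability at least $1-10^{-6}$ we have $|\bar z|+|\bar p-p|\lesssim n_1^{-1/2}$ and

$$\Big|\Big(\frac V{\Delta^2},\frac U{\Delta^3}\Big)-\big(\bar p\bar q,\ \bar p\bar q(\bar q-\bar p)\big)\Big|\lesssim\frac1{s^2\Delta\sqrt{n_1}} . \tag{11}$$

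The right side of (11) is at most $s^{-3}n_1^{-1/2}\lesssim\sqrt{D/T}$, which is small.

The two roots divided by $\Delta$, and their weights, are smooth functions of $(V/\Delta^2,U/\Delta^3)$ on the half-plane $V>0$. At the comparison point in (11), the scaled roots are $\bar q,-\bar p$ and their weights are $\bar p,\bar q$. That point lies in a fixed compact subset of the half-plane, because $p>p_0$. So the atoms have error $O(s^{-2}n_1^{-1/2})$ and the weights have error $O(s^{-3}n_1^{-1/2})$. Both errors are $O(\sqrt{D/T})$.

The medians obey the same bounds unless at least half of the groups fail. That has probability at most $(2\cdot10^{-3})^{\lceil\lambda\rceil}\le\delta/100$. ∎

### 4.4 Labeling the Partition

*Proof of Theorem 2(a).* Across $\mathcal M(p,\Delta)$, the quantities $p,\Delta,s,A,\eta$ change by bounded factors and $a\ge-K-1$. We may therefore let these symbols denote the parameters of the true mixture. For small $c_0$, the condition $\eta\le s^2$ holds for this mixture and for its projection below. For large $c_2$, forming the blocks changes the left sides of (3) and (4) by bounded factors only.

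By (3), the sample size hypotheses of Lemmas 3 and 4 hold in Step 1. If $p\le p_0$, Lemma 3 supplies an accurate fit. If $p>p_0$, the two lemmas together cover both outcomes of Procedure R. An $r$-accurate fit gives $|\sin\psi|\le2r/\Delta$. So in all cases, with high confidence,

$$\sin^2\psi\lesssim\frac{N+\lambda}{\Delta^2p(m+s^2n)}\lesssim\frac{\eta}{c_2\Delta^2}.$$

Lemma 1(a) therefore applies.

Given $v$, the projected second block is an independent sample from the projected mixture. That mixture has separation $\Delta'\ge\Delta/2$ and $a'\ge-K-2$, and its parameters $s',A',\eta'$ are comparable to $s,A,\eta$. By (4) and the same two lemmas, Step 2 returns an $r$-accurate fit with

$$r^2\lesssim\frac{\lambda}{p(m+s^6n)}\lesssim\frac{\eta}{c_2A^2}.$$

For large $c_2$, parts (c) and (b) of Lemma 1 show that the partition, if correctly named, has error at most $(1+\epsilon/3)^2R\le(1+\epsilon)R$.

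Finally, $\hat o$ is within $r\le\Delta'/4$ of the true midpoint. Condition on the first two blocks and on the labels of the third, which has $m_1\ge m/2$ members. The sum in Step 3 is Gaussian with variance $m_1$. Its mean has the correct sign and modulus at least $m_1\Delta'/4$. By (2), the names are wrong with probability at most $\exp(-m\Delta^2/256)\le\delta/100$. ∎

*Sufficiency in Theorem 3.* Here $A=1+\Delta/2$ and $\eta\asymp s\epsilon$. Omit Procedure R from Step 1; Lemmas 4(a) and 1(a) still apply. In Step 2, let $\hat t=\hat o$ be the midpoint of the lower and upper sample quartiles of all projected points of the block.

By symmetry, the population quartiles have midpoint $t^*$. Each lies within distance 1 of a class mean, so the density is bounded below by a constant within distance 1 of each quartile. The VC bound then gives

$$|\hat t-t^*|^2\lesssim\frac\lambda{m+n}\lesssim\frac{\eta}{c_*A^2}.$$

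Since $\Delta\le2A$ and $\eta\le s^2$, both Lemma 1(b) and the analysis of Step 3 apply for large $c_*$. The algorithm needs only averages, quartiles and one eigendecomposition. ∎

### 4.5 Necessity

Call two mixtures *incompatible* if no rule is good for both. A successful learner identifies any one of $J\ge2$ pairwise incompatible mixtures with probability at least $1-\delta$. Let $I$ bound the Kullback–Leibler divergences between the corresponding laws of the whole sample. The Bretagnolle–Huber and Fano inequalities [16] give

$$I\ge\log\frac1{4\delta}\ge\frac\lambda3,\qquad I\ge\frac78\log J-\log2. \tag{12}$$

The divergence of an unlabeled example never exceeds that of a labeled one. For close means we use a sharper moment comparison, as in [9, 10]. Let $f,f'$ be mixture densities whose mixing laws have mean zero and atoms of norm at most 2. Jensen's inequality gives $f'\ge e^{-2}\phi_N$. Expanding the identity $\int\phi_N(x-\mu)\phi_N(x-\mu')/\phi_N(x)\,dx=e^{\langle\mu,\mu'\rangle}$ in a power series then gives

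$${\rm KL}(f\,\|\,f')\le e^2\int\frac{(f-f')^2}{\phi_N}=e^2\sum_{i\ge2}\frac{|M_i-M_i'|^2}{i!}, \tag{13}$$

where $M_i,M_i'$ are the $i$th moment tensors of the mixing laws.

Below, $B$ is a large constant, and $c_0$ is chosen afterwards so that $B\sqrt{c_0}$ is small. Implied constants depend on neither.

**The names.** Exchange the two labels of a mixture with parameters $(p,\Delta)$. The errors of any rule under the two mixtures sum to 1. We have $\frac12-R\ge\frac12-\bar\Phi(\Delta/2)\gtrsim s$ and $\epsilon\lesssim c_0s$, so

$$\tfrac12-(1+\epsilon)R\gtrsim s. \tag{14}$$

The two mixtures are therefore incompatible, and their unlabeled laws coincide.

A labeled example has divergence $\Delta^2/2+L\tanh(L/2)$. This is $O(\Delta^2)$, because $L\le\Delta^2/2+K\Delta$. Now (12) yields (2).

**The direction.** Let $\omega=B\sqrt\eta/\Delta$. Then $\omega(1+\Delta)\le2B\sqrt{c_0}$ is small. A maximal 1-separated subset of the ball of radius 4 in $\mathbb R^{N-1}$ has at least $4^{N-1}$ points. Send each such point $z$ to the unit vector $u=(\sqrt{1-\omega^2|z|^2},\ \omega z)$, and take $\mu_1=q\Delta u$ and $\mu_2=-p\Delta u$. Distinct vectors $u,u'$ are at a distance $\omega'\in[\omega,16\omega]$.

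The signed distances of $x$ from the two Bayes borders are $t=\langle u,x\rangle-\beta$ and $t'=\langle u',x\rangle-\beta$, where $\beta=b-p\Delta=O(1+\Delta)$. Let $x_1,x_2$ be the orthonormal coordinates along $u+u'$ and $u-u'$, so that $t-t'=\omega'x_2$. Consider the planar region

$$1\le x_2\le2,\qquad\omega'/4\le t\le\omega'/2 .$$

It has area at least $\omega'/4$. On it $-2\omega'\le t'\le-\omega'/2$, so the two Bayes rules disagree. Also $|x_1|\lesssim1+\Delta$ there, so the coordinates in this plane orthogonal to $u$ and to $u'$ are at most 3 in modulus.

Apply (6) and integrate out the other $N-2$ coordinates. The two excess errors of any rule have a sum $\gtrsim\kappa\Delta\omega^2\asymp B^2\epsilon R$. For large $B$ the mixtures are thus pairwise incompatible.

A labeled example has divergence $pq\Delta^2\omega'^2/2\lesssim pB^2\eta$. If $\Delta\le1$, then $p\asymp1$ and $|M_i-M_i'|\le i\Delta^i\omega'$, so (13) bounds the unlabeled divergence by $O(\Delta^4\omega^2)$. For every $\Delta$, therefore, $I\lesssim B^2p\eta(m+s^2n)$. The two bounds in (12) together yield (3).

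**The position.** Let $h=B\sqrt\eta\le B\sqrt{c_0}\,s$. Start from a mixture with parameters $(p,\Delta)$ and means $\mu_1>\mu_2$ on a coordinate axis. Its Bayes threshold is $t^*=(\mu_1+\mu_2)/2+L/\Delta$. We construct a second mixture on that axis in one of three ways.

*Case 1: $a\ge\frac12$.* Here $s=1$, $A\asymp a$ and $L\le\Delta^2/2$. Increase $\mu_1$ by $g=h/a$. The threshold moves by

$$g\Big(\frac12-\frac L{\Delta(\Delta+g)}\Big)\in\Big[\frac h\Delta,\frac{2h}\Delta\Big],$$

and $0\le a'-a\le h/a$. A labeled example has divergence $pg^2/2\lesssim ph^2/A^2$.

*Case 2: $a<\frac12$ and $\Delta\ge1/(2K+1)$.* Here $s\asymp A\asymp1$. Keep the means and increase $L$ by $h$. Both the threshold and $a$ move by $h/\Delta$. Since $pe^{-h}\le p'\le p$, a labeled example has divergence $O(ph^2)$.

*Case 3: $\Delta<1/(2K+1)$.* Here $L\le\frac12$ and $p\asymp A\asymp1$. Put $\sigma=\sqrt{pq}\,\Delta$, and place the means at $\sigma e^{L/2}$ and $-\sigma e^{-L/2}$. Increase $L$ by $h$ while holding $\sigma$ fixed. The mixing law keeps mean $0$ and variance $\sigma^2$. The threshold

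$$t^*=\sigma\sinh(L/2)+\frac{L}{2\sigma\cosh(L/2)}$$

has derivative of order $1/\Delta$ on $0\le L\le1$. It therefore moves by an amount of order $h/\Delta$, and $|a'-a|\lesssim h/\Delta$.

A labeled example has divergence $O(h^2)$. The first two moments of the mixing law are unchanged. For $i\ge3$, the derivative of $M_i$ with respect to $L$ is at most $(i+1)(\sqrt e\,\sigma)^i$ in modulus. By (13), an unlabeled example has divergence $O(\Delta^6h^2)$.

In each case the second mixture belongs to $\mathcal M(p,\Delta)$ and has $\kappa'\asymp\kappa$ and $R'\asymp R$. The two thresholds differ by an amount of order $h/\Delta$, which is small compared with $1/(1+\Delta)$. Integrate (6) over the middle third of the slab between them. The two excess errors of any rule have a sum $\gtrsim\kappa h^2/\Delta\asymp B^2\epsilon R$, so the mixtures are incompatible. In each case also

$$I\lesssim B^2\,\frac{p\eta}{A^2}\,(m+s^6n).$$

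Now (12) yields (4). This completes the proof of Theorem 2. ∎

*Necessity in Theorem 3.* The constructions for the names, for the direction and in Case 1 all preserve equal priors. Case 1 applies whenever $\Delta\ge1$ and supplies the term $\Delta^2\lambda$. For $\Delta<1$ that term is absorbed by (3). ∎

*Proof of Corollary 4.* The first two claims follow by substitution in Theorems 2 and 1. For the third, take the pair of mixtures in Case 3. We show that no partition into two regions has a good naming for each of them.

A constant rule has excess error $\gtrsim\Delta$ by (6), so it is not good. The same naming cannot be good for both mixtures, by incompatibility. If opposite namings were good, then by (14) the errors of one rule under the two mixtures would differ by $\gtrsim\Delta$. But Pinsker's inequality bounds that difference by $O(h)=O(B\sqrt{c_0}\,\Delta)$, a contradiction.

So the partition, which is built from the unlabeled sample alone, distinguishes the two mixtures. By (12), $n\Delta^6h^2\gtrsim1$, that is, $n\gtrsim N^4$. ∎

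## 5 CONCLUSIONS

The worth of a labeled example depends on which part of the classifier is being learned. Naming the regions takes order $\lambda/\Delta^2$ labels, and unlabeled examples cannot replace them. For the direction of the border, one label is worth order $\max(1,\Delta^{-2})$ unlabeled examples. For its position, with the prior unknown, one label is worth order $\max(1,\Delta^{-6})$.

Under (1), neither exchange rate depends on $N$, $\epsilon$, $\delta$ or $p$. Only the direction carries a cost that grows with the dimension, while the position is where unlabeled examples help least. Corollary 4 exploits this by learning the direction from the unlabeled sample and the position from the labeled one.

Two limitations remain. First, we do not determine the tradeoff outside (1), or the growth of the constants with $K$. Second, Procedure R is not claimed to run in polynomial time. If a fixed lower bound on $p$ is known, that procedure can be omitted, since Lemma 4 holds for any fixed $p_0$. Algorithm S then runs in polynomial time, with constants that depend on that bound. Whether an efficient algorithm can attain the optimal dependence on $p$ is left open.
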